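# Tight Bounds on Dynamic and Linear Programs for Minimum Training Error Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical range with $m$ classes can be discretized into at most $k$ intervals with minimum Training Set Error (*TSE*) by examining only its *alternation points*. If they divide the range into $A$ segments, the search takes $O(kmA)$ operations.

We determine how far this bound can be improved by pure dynamic programs and by linear programs. Let the *majority alternations* divide the range into $R$ runs. For all $m\ge3$, $k\ge4$, and $A\ge R\ge16k$, the worst-case size of the smallest program of either kind is
$$\Theta\big(\min\{\,kmA,\; m^2(A+kR)\,\}\big).$$
Thus, the standard search can be improved when majority alternations are rare and $k$ is large compared to $m$, and otherwise it is optimal up to a constant factor. The lower bound is unconditional. It holds even if the program is tailored to the frequency order of the classes at every data value. It concerns these two kinds of programs, not the running time of arbitrary algorithms.

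## 1. Introduction

Suppose that $n$ points on the real axis are labeled with $m$ classes. We wish to cut the axis into at most $k$ labeled intervals so that as few points as possible are misclassified. The task arises whenever a learner has to split a numerical attribute, and it is usually solved with the dynamic program of Auer (1997) and Birkendorf (1997).

Elomaa and Rousu (2002) showed that the search may be confined to *alternation points*, where the frequency order of the classes changes. Without a bound on the arity even the *majority alternations* suffice, where the most frequent class changes. They also argued that little more is to be gained, since every alternation point is optimal in some context and the algorithm already keeps one best context for each class and arity. This leaves open whether a different recurrence could be asymptotically smaller, and whether majority alternations are of use in exact bounded-arity search.

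In this paper we answer both questions for pure dynamic programs and for linear programs. Let the range have $A-1$ alternation points, of which $R-1$ are majority alternations. We give a recurrence of size $O(m^2(A+kR))$, in which the arity multiplies only the number of majority alternations. Our main result is that the smaller of this and the standard recurrence is optimal in the worst case, up to a constant factor, whenever $m\ge3$, $k\ge4$, and $A\ge R\ge16k$. Some condition relating $R$ to $k$ is needed, because for $R\le k$ one simply cuts on every majority alternation.

Section 2 defines the two kinds of programs and reviews earlier work. The improved recurrence is given in Section 3. In Section 4 we prove a lower bound for arbitrary sets of solutions to $x_1+x_2=x_3$, and in Section 5 we embed such sets into numerical ranges. Section 6 concludes.

## 2. Programs for Minimum *TSE* Discretization

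The examples that share a value form a *bin*. A sorted sample with $V$ bins is a *table* $N$, where $N_{t,c}$ is the number of examples of class $c$ in bin $t$. A *discretization* $f$ assigns a class to each bin so that there are at most $k$ *intervals*, that is, maximal stretches with one label. Let $\mathrm{gain}_N(f)$ be the number of correctly labeled examples and $\mathrm{OPT}(N)$ its maximum. The minimum *TSE* is $n-\mathrm{OPT}(N)$.

The *profile* of a table records, for each bin, the order of the classes by frequency, ties included. A *segment* is a stretch of bins that are all consistent with one ordering of the classes. A *run* is a stretch of bins with a common majority class. A profile has *type* $(A,R)$, where $R\le A$, if its bins can be divided into at most $A$ segments and also into at most $R$ runs. In the absence of ties this means at most $A-1$ alternation points and at most $R-1$ majority alternations.

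The Auer–Birkendorf algorithm extends the two-class method of Fulton, Kasif, and Salzberg (1995). Let $F_t(r,c)$ be the best gain on the first $t$ bins with at most $r$ cuts and last label $c$. Then
$$F_t(r,c)=N_{t,c}+\max\Big\{F_{t-1}(r,c),\ \max_{c'}F_{t-1}(r-1,c')\Big\},\tag{1}$$
where impossible states are omitted. This takes $O(kmV)$ operations. Elomaa and Rousu (2002), referring to their earlier study (2001), state a worst-case bound of $\Omega(kmn)$ for the scheme. We want a bound that also covers other schemes, as well as pruning based on the profile.

Fix $k$ and a profile $\Pi$. A *pure dynamic program* is a circuit of binary $\max$ and $+$ gates (see Jukna, 2023) that outputs $\mathrm{OPT}(N)$ for every table with profile $\Pi$. Its inputs may be arbitrary linear functions of the table. Its *size* is the number of gates.

Call a discretization *essential* if it is the unique optimum for some table with profile $\Pi$. A *linear program* consists of a nonempty polyhedron $Q$, a point $x_f\in Q$ for each essential $f$, and an affine objective $w_N$ for each table $N$ with profile $\Pi$, such that
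$$w_N(x_f)=\mathrm{gain}_N(f)\qquad\text{and}\qquad \mathrm{OPT}(N)\le\max_Q w_N<\mathrm{OPT}(N)+1 .$$
Its *size* is the number of inequalities describing $Q$. Variables and equations are free. This adapts the model of Chan et al. (2016) and Braun, Pokutta, and Zink (2015). Note that the objective may depend on the table in any way, and that the optimum need only be recovered after rounding.

Dynamic programs give rise to linear programs (Martin, Rardin & Campbell, 1990; see also Hertrich & Loho, 2024). We verify this for our definitions.

**Lemma 1** *A pure dynamic program of size $s$ yields a linear program of size at most $2s$.*

**Proof** Take a variable $x_{uv}$ for each edge of the circuit. The *flow* of a node is the sum of the variables on its outgoing edges, plus one at the output. Require that each edge into a $+$ gate carries the flow of the gate, and that the two edges into a $\max$ gate carry nonnegative amounts that sum to its flow. Let $w_N(x)$ be the sum, over the inputs, of flow times value. Summing flow times value over all nodes gives
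$$\mathrm{OPT}(N)-w_N(x)=\sum x_{uv}\big(\mathrm{val}(v)-\mathrm{val}(u)\big),$$
where the sum is over the edges into $\max$ gates. It is nonnegative, and it vanishes when the flow follows maximizing edges. Hence $\max_Q w_N=\mathrm{OPT}(N)$.

Let $f$ be the unique optimum for $N_f$. Choose tables $N_1,\dots,N_r$ with profile $\Pi$ that linearly span all such tables, and put $N^*=\lambda N_f+\sum_iN_i$. For a large integer $\lambda$, the tables $N^*$ and $N^*\pm N_i$ have profile $\Pi$ and optimum $f$. Let $x_f$ maximize $w_{N^*}$. The linear function $N\mapsto \mathrm{gain}_N(f)-w_N(x_f)$ is zero at $N^*$ and nonnegative at $N^*\pm N_i$. Thus it is zero at every $N_i$, and so at every table with profile $\Pi$. □

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next argument is due to Yannakakis (1991).

**Lemma 2** *Consider a linear program of size $s$ and finitely many tables $N$ with profile $\Pi$, together with numbers $\theta_N\ge\mathrm{OPT}(N)+1$. The matrix with entries $\theta_N-\mathrm{gain}_N(f)$, where $f$ is essential, has nonnegative rank at most $s+1$.*

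**Proof** The function $\theta_N-w_N$ is nonnegative on $Q$. By Farkas' lemma it agrees on $Q$ with a nonnegative combination of the constant 1 and the slacks of the $s$ inequalities. Evaluate this identity at the points $x_f$. □

For binary sequences with a bounded number of changes, Buchheim and Hügging (2023) gave an extended formulation whose size is linear in the length and independent of the bound (see also Buchheim, 2025). We will see that the factor $k$ becomes unavoidable with three classes.

Our hard ranges contain instances of $(\max,+)$ convolution and matrix product. Monotone arithmetic and tropical circuit lower bounds for such problems are classical (Schnorr, 1976; Jerrum & Snir, 1982), but they do not apply to linear programs. Kociumaka and Polak (2023) showed that the related Bellman–Ford recurrence for hop-bounded paths is optimal under fine-grained hypotheses. We borrow their device of making the number of hops remember an index. However, the hypotheses on all-pairs shortest paths and $(\min,+)$ convolution have since been refuted (Alman & Vassilevska Williams, 2026), and we use no hypothesis.

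## 3. Savings from Majority Alternations

Majority alternations alone do not suffice in bounded-arity search. Nevertheless, they limit what can happen in between them.

**Theorem 1** *Every profile of type $(A,R)$ has a pure dynamic program of size $O(\min\{kmA,\ m^2(A+kR)\})$.*

**Proof** Refine the segments so that each lies within a run. At most $2A$ segments result.

If a discretization uses several labels in a segment, give the whole segment the highest ranked of them. The gain does not decrease and the number of intervals does not increase. This is in essence the pruning theorem of Elomaa and Rousu (2002). We may therefore treat the segments as bins, and (1) has size $O(kmA)$.

If there are three or more cuts inside a run, relabel everything between the first and the last of them with the majority class of the run. Again nothing is lost. Hence, some optimal discretization has at most two cuts inside each run.

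For $e\le2$, let $B_\rho(e,h,j)$ be the best gain on run $\rho$ with at most $e$ cuts at segment borders, first label $h$, and last label $j$. Applying (1) once for each $h$ computes these values in $O(m^2\ell)$ operations for a run of $\ell$ segments. The total is $O(m^2A)$. Now put $H_0(r,j)=0$ for $r\ge0$ and
$$H_\rho(r,j)=\max_{e,h}\Big(B_\rho(e,h,j)+\max\big\{H_{\rho-1}(r-e,h),\ \max_cH_{\rho-1}(r-e-1,c)\big\}\Big).$$
This optimizes over the labelings of the segments in the first $\rho$ runs that have at most $r$ cuts, at most two inside any run, and last label $j$. At the last run, the maximum over $j$ with $r=k-1$ is $\mathrm{OPT}(N)$. Each run costs $O(km^2)$ operations. □

For a fixed number of classes the search thus shrinks from $O(kA)$ to $O(A+kR)$. The rest of the paper shows that no further reduction is possible.

## 4. A Lower Bound for Additive Triples

Let $X_1,X_2,X_3$ be finite subsets of $\mathbb Z^d$, regarded as disjoint sets. Let $\mathcal T$ be any set of triples $\omega=(x_1,x_2,x_3)\in X_1\times X_2\times X_3$ with $x_1+x_2=x_3$. Any two members of a triple determine the third.

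A *marking* $D$ is a subset of $X_1\cup X_2\cup X_3$, and $D(\omega)$ denotes the number of marked members of $\omega$. The marking is *sum-free* if $D(\omega)\le2$ for all $\omega\in\mathcal T$.

The following proof uses the hyperplane separation bound of Fiorini (see Rothvoß, 2017) and the random sum-free sets of Erdős (1965). Those sets are only pairwise independent, which is too weak for our purpose. We combine many of them so that the result is still sum-free but contains several independent sets on each side.

**Theorem 2** *There is an absolute constant $\kappa>0$ such that the matrix $S(\omega,D)=2.1-D(\omega)$, indexed by $\omega\in\mathcal T$ and the sum-free markings $D$, has nonnegative rank at least $\kappa|\mathcal T|$.*

**Proof** Let us first define a random marking. In one *experiment* we draw $\alpha\in(\mathbb R/\mathbb Z)^d$ and $\varphi_1,\varphi_2\in\mathbb R/\mathbb Z$ uniformly and independently, and put $\varphi_3=\varphi_1+\varphi_2$. An element $x\in X_e$ *passes* if $\langle\alpha,x\rangle+\varphi_e\in(1/3,2/3)$. The sum of two points of this arc lies outside it, so the members of a triple never all pass.

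For distinct $x,x'\in X_e$, the difference $\langle\alpha,x-x'\rangle$ is uniform, and $\varphi_e$ is uniform and independent of $\alpha$. Hence the elements of $X_e$ pass pairwise independently, each with probability $1/3$.

Perform $216$ independent experiments, indexed by $\tau\in\{1,\dots,6\}^3$. Let $Y_{e,t}$ consist of the elements of $X_e$ that pass all $36$ experiments with $\tau_e=t$. Let $D$ be the union of these $18$ sets. If a triple had $x_e\in Y_{e,t_e}$ for $e=1,2,3$, all its members would pass experiment $(t_1,t_2,t_3)$. Thus $D$ is sum-free. For fixed $e$, the six sets $Y_{e,t}$ are independent. Each contains the elements of $X_e$ pairwise independently with probability $p=3^{-36}$.

Define the random weights
$$\nu_e(\omega)=\frac{|\{t: x_e\in Y_{e,t}\}|}{6p},\qquad W(\omega)=1.6-\nu_1(\omega)-\nu_2(\omega)-\nu_3(\omega).$$
We have $\mathbb E\,S(\omega,D)\ge2.1-18p$ and $\mathbb E\,\nu_e(\omega)=1$. Moreover, $\nu_e(\omega)>0$ implies $S(\omega,D)\le1.1$. Therefore,
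$$\mathbb E\big[W(\omega)S(\omega,D)\big]\ge1.6\,(2.1-18p)-3.3\ge\tfrac1{20}.\tag{2}$$

Next we show that every fixed $G\subseteq\mathcal T$ satisfies
$$\mathbb E\max\Big\{0,\sum_{\omega\in G}W(\omega)\Big\}\le C,\qquad\text{where } C=10^9/p^2.\tag{3}$$
Let $z=|G|\ge1$, and call an element *frequent* if it occurs in more than $\sqrt z$ triples of $G$. Each $X_e$ has fewer than $\sqrt z$ frequent elements. Let $G_1$ consist of the triples of $G$ whose first member is frequent, $G_2$ of the remaining ones whose second member is frequent, and $G_3$ of the rest.

If $e'\ne e$, an element of $X_e$ occurs in at most $\sqrt z$ triples of $G_{e'}$. For $e'=3$ this holds by definition. For $e'=1,2$ it holds because the element and the frequent member determine the triple. Thus an element of $X_e$ occurs in at most $2\sqrt z$ triples of $G\setminus G_e$. Note also that $\sum_e|G\setminus G_e|=2z$.

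Put $Z_{e,t}=p^{-1}|\{\omega\in G\setminus G_e: x_e\in Y_{e,t}\}|$. Its mean is $|G\setminus G_e|$, and by pairwise independence its variance is at most $2z^{3/2}/p$. Say that $(e,t)$ *fails* if $Z_{e,t}<|G\setminus G_e|-z/40$. By Chebyshev's inequality this has probability at most $3200/(p\sqrt z)$. Failures with the same $e$ are independent. Hence, the probability that some $e$ has two failures is at most
$$3\binom62\frac{3200^2}{p^2z}.$$
If no $e$ has two failures, then
$$\sum_{\omega\in G}\sum_e\nu_e(\omega)\ge\frac16\sum_{e,t}Z_{e,t}\ge\frac56\Big(2z-\frac{3z}{40}\Big)>1.6\,z,$$
and the sum in (3) is negative. In any case that sum is at most $1.6z$. Since $1.6\cdot45\cdot3200^2<10^9$, (3) follows.

Finally, let $S(\omega,D)=\sum_{i=1}^r\xi_i(\omega)\eta_i(D)$ with nonnegative factors. Scale them so that $\max_\omega\xi_i(\omega)=1$. Then $\eta_i\le2.1$. Each $\xi_i$ is the average, over $\theta\in[0,1]$, of the indicator functions of the sets $\{\omega:\xi_i(\omega)>\theta\}$. By (2) and (3),
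$$\frac{|\mathcal T|}{20}\le\sum_{i=1}^r\mathbb E\Big[\eta_i(D)\sum_\omega\xi_i(\omega)W(\omega)\Big]\le2.1\,Cr .$$
The claim follows with $\kappa=1/(42C)$. □

The theorem shows that choosing the best additive triple costs a linear program one inequality per triple, up to a constant factor. This is so even when the triples far outnumber the elements.

## 5. Hard Numerical Ranges

In this section we construct ranges whose best discretizations behave like additive triples. We first describe the desired intervals abstractly and then choose class frequencies that enforce them. Throughout, $k\ge4$.

### 5.1 Networks and Routes

A *network* is a sequence of *positions*, grouped into consecutive nonempty *stations* numbered from 0. Adjacent stations are separated by a *gap*. For each class some positions are *entries*, some are *exits*, and some gaps are *closed*. No station contains both an entry and an exit of the same class.

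A *leg* of class $c$ leads from an entry of $c$ to a later exit of $c$ without crossing a gap closed for $c$. A *route* is a chain of exactly $k$ legs from the first position to the last. Consecutive legs of a route necessarily have different classes. Some entries and exits, viewed as pairs of a class and a position, are designated as *ports*. A route *visits* the ports at which its legs begin and end. It is *full* if it visits at least three ports.

The network is *additive* if its ports can be identified with sets $X_1,X_2,X_3$ as in Section 4 so that the ports of each full route form one triple $x_1+x_2=x_3$, and different full routes give different triples.

A *realization* of a network is a family of tables $N_D$, one for each marking $D$ of the ports, with a common profile. The positions are placed in order at bin borders, the first and last at the ends of the range. Routes thereby become discretizations. We require that, for some constant $g_0$,

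- a route that visits $a$ marked ports has gain $g_0+10a$, and
- every other discretization has gain at most $g_0$.

**Lemma 3** *If a profile realizes an additive network with $z$ full routes, then every linear program for it has size at least $\kappa z-1$.*

**Proof** A full route is the unique optimum when just its three ports are marked, so it is essential. For a sum-free $D$ we have $\mathrm{OPT}(N_D)\le g_0+20$. Apply Lemma 2 with $\theta=g_0+21$. Restricted to the full routes, its matrix is ten times that of Theorem 2. □

Our networks use two kinds of classes. A *bridge* is a class with no closed gaps. *Lane* $\gamma$ is a pair of classes that use only the $\gamma$th position of each station. One of them has entries in the even stations, has exits in the odd ones, and is closed in the gap after each odd station. The other has the parities reversed. The legs of a lane, called *steps*, thus lead from one station to the next. Lanes have no ports.

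**The first network** has bridges $h=1,\dots,u$ and lanes $\gamma=1,\dots,v$. Its stations $0,\dots,2kb$ have $v$ positions each. Put $K=k-2$ and $q=\lceil K/8\rceil\ge k/10$. For each *block* $\beta=1,\dots,b$, put $o_\beta=2k(\beta-1)+2q$.

- For $0\le i<q$, the first position of station $2i$ is an entry of each bridge $h$. This is the port $(h,0,0,i)\in X_1$.
- For $0\le j\le2q-2$, position $\gamma$ of station $o_\beta+2j$ is an exit of each bridge $h$. This is the port $(h,\beta,\gamma,j)\in X_3$.
- For $0\le l<q$, position $\gamma$ of station $o_\beta+K+2l$ is an entry of bridge 1. This is the port $(0,\beta,\gamma,l)\in X_2$.
- The last position is an exit of bridge 1, but not a port.

The exits and entries of block $\beta$ are separated by its *core*, which extends from station $o_\beta+4q-4$ to station $o_\beta+K$. Since $8(q-1)<K$, a core has more than $K/2\ge1$ gaps. Together with $K+4q\le2k$, this shows that the stations listed above are distinct and pairwise nonadjacent, and that the blocks follow one another.

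**Lemma 4** *The first network is additive and has $uvbq^2$ full routes.*

**Proof** A full route has at least two bridge legs and hence at most $K$ steps. Therefore, it steps through at most one core. On the other hand, between two consecutive bridge legs it must step through a core. So there are exactly two bridge legs, and the steps between them stay within one block $\beta$, in some lane $\gamma$.

No other core is stepped through. Hence the first bridge leg begins at a station $2i$ with $i<q$, and the second ends at the last position. If the steps between them lead from station $o_\beta+2j$ to station $o_\beta+K+2l$, the route has $2i+(K+2l-2j)$ steps. This equals $K$ exactly when $j=i+l$, which is the required relation between the ports. Conversely, each choice of $h,\beta,\gamma,i,l$ gives one such route. □

**The second network** has one lane, *left* bridges $h=1,\dots,u$, and *right* bridges $i=0,\dots,v-1$, where $v\le k-1$. Its stations are $0,\dots,v+k-1$. Station $v$ has $T$ positions, and the others have one.

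- Station $i<v$ is an entry of each left bridge $h$. This is the port $(h,i,0)\in X_1$.
- Position $t$ of station $v$ is an exit of each left bridge $h$. This is the port $(h,0,t)\in X_3$.
- The same position is an entry of each right bridge $i$. This is the port $(0,-i,t)\in X_2$.
- The only exit of right bridge $i$ is station $v+1+i$. It is not a port.

**Lemma 5** *The second network is additive and has $uvT$ full routes.*

**Proof** All left bridge legs cross the gap before station $v$, and all right bridge legs cross the gap after it. A full route therefore has exactly one of each. No leg lies within a station, so the two meet at one position $t$. If the left leg begins at station $i$ and the right leg belongs to bridge $i'$, the route has $i+2+(k-2-i')$ legs. Thus $i=i'$. Each choice of $h,i,t$ gives one such route. □

### 5.2 A Majority Alternation on Every Border

Both of our realizations use a large number $M$. The *excess* of a labeled interval is its number of correctly labeled examples minus $2M$ for each of its bins. The gain of a discretization is $2MV$ plus the sum of the excesses.

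We specify the frequencies of a class through a *potential* $P_c$ on the borders $0,\dots,V$, by putting
$$N_{t,c}=2M+P_c(t)-P_c(t-1).\tag{4}$$
An interval of class $c$ from border $t$ to border $t'$ then has excess $P_c(t')-P_c(t)$. At an entry of $c$ the potential is always $0$, or $-10$ if the entry is a marked port. At an exit it is $M$, or $M+10$ if the exit is a marked port. A leg thus has excess $M$, plus 10 for each of its marked ports. We take $g_0=2MV+kM$, so it remains to check that the profile is fixed and that other discretizations have total excess at most $kM$.

**Theorem 3** *Let $m\ge3$, $k\ge4$, and $R\ge2k$. There is a profile with $m$ classes, at most $R$ bins, no ties, and a majority alternation between any two adjacent bins, for which every linear program has size at least $\kappa\,kmR/1200-1$.*

**Proof** Take the first network with $u=m-2$, $v=1$, and $b=\lfloor R/2k\rfloor$. It has at least $(m/3)(R/4k)(k/10)^2=kmR/1200$ full routes. By Lemmas 3 and 4 it suffices to realize it.

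Put one bin in each gap, and let $M=240m$. In each bin, the lane class whose step crosses it has $3M$ examples and the other lane class has none. A step then has excess $M$. Any other interval of a lane class has excess at most 0.

The bridges follow (4). Call a station *special* if it is an entry or exit of some bridge. At a special station that is neither an entry nor an exit of $h$, let $P_h=M/2$. At a station $t$ that is not special, let $P_h(t)=M/2+(-1)^t\,30h$. All these values lie within $M/8-60$ of $M/2$. Hence, a bridge interval that is not a leg has excess at most $5M/8$.

Special stations are nonadjacent, so a potential changes by at most $5M/8$ across a bin. The frequencies of the bridges therefore lie strictly between $0$ and $3M$, and the majority class alternates. With nothing marked, the frequencies of two bridges $h\ne h'$ in a bin differ by a multiple of $M/2$, plus or minus $30(h-h')$ or $60(h-h')$. This is a nonzero multiple of 30. Marking changes each frequency by at most 10. Thus all tables have the same profile, without ties.

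Consider a discretization in which $e$ intervals are not legs. Between two consecutive bridge legs there is either such an interval or a chain of steps through a core. As in Lemma 4, the latter occurs at most once. So there are at most $e+2$ bridge legs, and the marks contribute at most $20(e+2)$. If $e\ge1$, the total excess is at most $kM-3Me/8+20(e+2)\le kM$. If $e=0$ and the discretization is not a route, it has fewer than $k$ intervals. Its excess is then at most $(k-1)M+40\le kM$. □

The theorem shows that, from three classes on, the Auer–Birkendorf recurrence has optimal order of size in $k$, $m$, and the number of bins simultaneously. The tables $N_D$ have only $O(m)$ examples per class and bin. For fixed $m$, the bound for linear programs is therefore $\Omega(kn)$ in terms of the sample size.

### 5.3 Few Majority Alternations

To match Theorem 1 in general we must place many useful cut points inside few runs. We do this with two additional classes that take turns as the majority but are never worth predicting.

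**Lemma 6** *A network with $m'$ classes, $\sigma\ge2$ stations, and $\pi$ positions can be realized with any number $m\ge m'+2$ of classes, at most $4\pi$ bins, and at most $5\sigma$ runs.*

**Proof** Let $\mu=30(m'+k)$ and $M=16\pi\mu$. Put two bins between consecutive positions of a station and four bins in each gap. There are at most $4\pi$ bins, and all positions lie at even borders.

The *level* of a class $c\in\{1,\dots,m'\}$ is $M-2\mu$ throughout a station that contains an exit of $c$, and $2\mu$ throughout any other station. Interpolate the levels linearly across the gaps. All levels are multiples of $\mu$. At odd borders, let $P_c$ be the level plus $30c$. At even borders other than the entries and exits of $c$, let it be the level. Then $P_c$ changes by at most $3\mu$ across a bin of a station, and by at most $M/4+2\mu<M/2$ across a bin of a gap. Class $c$ follows (4), except that it has no examples in its closed gaps.

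Let each bin of a gap be a *group*, and let the bins of each station, if there are any, form one group. There are at most $5\sigma$ groups. Assign them alternately to two new classes, the *masks*. In its own groups a mask has $2M+4\mu$ examples per station bin and $2M+M/2$ examples per gap bin. Elsewhere it has none. Each group is then a run. Any further classes have no examples, so their intervals have negative excess.

In each bin the majority class and the absent classes do not depend on the marking. With nothing marked, two of the remaining classes $c\ne c'$ differ by a multiple of $\mu$ plus or minus $30(c-c')$. This is a nonzero multiple of 30. Each bin has one even border, so marking changes each frequency by at most 10. Thus the profile is fixed.

We claim that an interval which is not a leg has excess at most $M-20k$. There are three cases.

1. Its label is a mask. Each own group that it meets contributes at most $M/2$. Between any two of them lies a bin that contributes $-2M$. The excess is at most $M/2$.
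2. Its label is $c\le m'$ and it contains a bin of a closed gap. The excess is at most $M+20-3M/2<0$.
3. Its label is $c\le m'$ and it contains no such bin. Then it does not begin at an entry, so $P_c\ge\mu$ at its left end, or it does not end at an exit, so $P_c\le M-\mu$ at its right end. The excess is at most $M-\mu+10$.

Each of these bounds is at most $M-20k$. A discretization that is not a route contains such an interval or has fewer than $k$ intervals. Its total excess is therefore at most $(k-1)(M+20)+(M-20k)<kM$. □

We can now prove the main result.

**Theorem 4** *Let $m\ge3$, $k\ge4$, and $A\ge R\ge16k$. In the worst case over profiles of type $(A,R)$ with $m$ classes, the smallest pure dynamic program and the smallest linear program both have size*
$$\Theta\big(\min\{kmA,\ m^2(A+kR)\}\big),$$
*where the implied constants are absolute.*

**Proof** By Theorem 1 and Lemma 1, only the lower bound for linear programs remains.

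Let us first prove a bound of $\Omega(A)$. Take $k$ *heavy* bins that contain, alternately, only class 1 and only class 2. Between the first two, insert $T=\lfloor(A-k)/2\rfloor$ pairs of *light* bins. In pair $t$, the frequencies of classes $1,2,3$ are $(d_t,0,3)$ and $(0,d_t,3)$, where $d_t\in\{1,2\}$. Other classes are absent. Each heavy bin has more examples than all the light bins together. The profile is fixed and has type $(A,R)$.

An optimal discretization labels all heavy bins correctly, which leaves it one free cut between the first two. Placing that cut inside pair $t$ gains $d_t$ more than placing it outside all pairs. Call the resulting discretization $f_t$. It is the unique optimum for the table $N_t$ in which only $d_t$ equals 2. The matrix $\mathrm{OPT}(N_t)+1-\mathrm{gain}_{N_t}(f_{t'})$ has ones on the diagonal and twos elsewhere, so its rank is $T$. By Lemma 2 the size is at least $T-1=\Omega(A)$. In particular, the worst-case size is positive, and the terms $-1$ in Lemma 3 and Theorem 3 can be absorbed into constant factors.

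If $m\le5$, the claimed bound is $\Theta(A+kR)$. It follows from the above and Theorem 3. Now let $m\ge6$ and $u=\lfloor(m-2)/4\rfloor$.

Apply Lemma 6 to the first network with $v=\min\{u,\lfloor A/R\rfloor\}$ and $b=\lfloor R/16k\rfloor$. It needs $u+2v+2\le m$ classes. There are at most $3kb$ stations, and hence at most $15kb\le R$ runs and $12kbv\le A$ bins. By Lemmas 3 and 4, the worst-case size is
$$\Omega(uvbq^2)=\Omega\big(\min\{kmA,\ km^2R\}\big).$$

Next apply Lemma 6 to the second network with $v=\min\{u,k-1\}$ and $T=\lfloor A/8\rfloor$. It needs $u+v+4\le m$ classes. There are at most $2k$ stations and $2k+T$ positions, and hence at most $10k\le R$ runs and $8k+4T\le A$ bins. By Lemmas 3 and 5, the worst-case size is
$$\Omega(uvT)=\Omega\big(\min\{kmA,\ m^2A\}\big).$$

The larger of the two minima is at least half of $\min\{kmA,\ m^2(A+kR)\}$. □

## 6. Conclusion

Alternation points and majority alternations were introduced as tools for pruning. We showed that, for $m\ge3$, $k\ge4$, and $A\ge R\ge16k$, their numbers also determine the worst-case size of the best pure dynamic program and the best linear program. The search on alternation points can be improved by more than a constant factor exactly when both $m/k$ and $mR/A$ are small. In that case, summarizing each run by its first and last labels achieves all that is possible. Knowing the entire frequency order in every bin does not help further.

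The results have two limitations. The constant $\kappa$ in our proof is about $10^{-45}$, so the lower bounds describe growth rates and say nothing about data sets of practical size. They also do not cover algorithms that branch on the actual frequencies or use algebraic cancellation.
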